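# Lower bounds on wave function fluctuations in a one-dimensional Lévy potential, and single parameter scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional Schrödinger equation whose potential is a Lévy noise with a finite second logarithmic moment, at an energy where the integrated density of states $\mathcal N$ is positive. Let $\gamma_1$ and $\gamma_2$ be the mean and the variance, per unit length, of the logarithm of the wave function. Texier has shown that a large value of the Deych–Lisyansky–Altshuler parameter $\kappa=\pi\mathcal N/\gamma_1$ does not imply the single parameter scaling relation $\gamma_2\simeq\gamma_1$. We prove that one half of this criterion survives: $\gamma_2/\gamma_1\geq\kappa^2/(\kappa^2+C)$, with $C$ independent of the disorder and of the energy. The optimal lower bound behaves as $1-7/(2\kappa^2)$ for $\kappa\to\infty$ and as $c_*\kappa^2$ for $\kappa\to0$, with an explicit constant $c_*\simeq0.2287$. Both behaviours are attained by identical attractive impurities.

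## 1 Introduction

The logarithm of a product of random matrices obeys a central limit theorem [1, 2]. For the transfer matrices of a disordered wire, the hypothesis of *single parameter scaling* (SPS) states that its mean and its variance are equal [3]. We study this question for

$$-\psi''(x)+W'(x)\,\psi(x)=E\,\psi(x),\tag{1.1}$$

where $W$ is a Lévy process. Thus $\langle e^{-isW(x)}\rangle=e^{-x\mathcal L(s)}$, with

$$\mathcal L(s)=\frac{\sigma s^2}{2}+\int m(dv)\left(1-e^{-isv}-isv\,\mathbf 1_{|v|\leq1}\right).\tag{1.2}$$

Any drift of $W$ is absorbed in $E$. The case $m=0$ is the Gaussian white noise. A finite measure $m$ with $\sigma=0$ gives the Frisch–Lloyd model [4], in which $\delta$-impurities of weight $v$ occur with density $m(dv)$. In terms of the envelope $r=\sqrt{\psi^2+\psi'^2}$, the two cumulants are

$$\gamma_1=\lim_{x\to\infty}\frac{\langle\ln r(x)\rangle}{x},\qquad \gamma_2=\lim_{x\to\infty}\frac{\mathrm{Var}(\ln r(x))}{x}.$$

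Deych, Lisyansky and Altshuler [5] compared the localisation length $\xi=1/\gamma_1$ with $l_s=1/(\pi\mathcal N)$, where $\mathcal N$ is the integrated density of states, i.e. the density of nodes of $\psi$. With

$$\kappa=\xi/l_s,\qquad\tau=\gamma_2/\gamma_1,$$

their criterion is that SPS holds when $\kappa\gg1$. For $\kappa\ll1$, numerical work on the lattice model suggested a power law $\tau\propto\kappa^\alpha$ and left its universality open [6].

Texier [7] obtained an integral formula for $\gamma_2$ for an arbitrary Lévy noise and used it to disprove the criterion: strong dilute impurities give $\tau\gg1$ although $\kappa\gg1$. This raises the question of how far the counterexample can be pushed. Can one also have $\tau\ll1$ with $\kappa\gg1$, and does $\kappa$ constrain $\tau$ at all?

The available results concern given disorder laws or given perturbative families. The variance is known for Gaussian [8] and Cauchy [5, 9] disorder, and at high energy for power law disorder [10]. Schrader, Schulz-Baldes and Sedrakyan [11] proved that, away from anomalies, SPS holds at lowest order in a coupling constant, and that it fails at the next order for the Anderson model (see also [12]). The general theory gives $\gamma_2>0$ [2]. We know of no earlier inequality between $\gamma_2$, $\gamma_1$ and $\mathcal N$ that is uniform in the disorder.

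### 1.1 Main results

Throughout, a *model* is a triple $(E,\sigma,m)$ such that

$$(\sigma,m)\neq0,\qquad\int_{|v|>1}m(dv)\,\ln^2|v|<\infty,\qquad\mathcal N>0 .$$

**Theorem 1.** *Every model satisfies*

$$\boxed{\ \gamma_2\geq\gamma_1-\frac{8\gamma_1^2}{3\mathcal N}\ }\qquad\text{i.e.}\qquad\tau\geq1-\frac{8\pi}{3\kappa}.\tag{1.3}$$

Hence no counterexample with $\kappa\gg1$ and $\tau\ll1$ exists. The next bound has the optimal order at both ends, although its constant is not explicit.

**Theorem 2.** *There is an absolute constant $C$ such that every model satisfies*

$$\boxed{\ \tau\geq\frac{\kappa^2}{\kappa^2+C}\ }\tag{1.4}$$

**Theorem 3.** *Let $\tau_*(\kappa)$ be the infimum of $\tau$ over all models with a given $\kappa$. Then*

$$\tau_*(\kappa)=1-\frac{7}{2\kappa^2}+o(\kappa^{-2})\qquad\text{for }\kappa\to\infty,\tag{1.5}$$

$$\tau_*(\kappa)\sim c_*\kappa^2\qquad\text{for }\kappa\to0,\qquad c_*=\frac1{2\pi^2}\int_0^4\frac{dt}{t}\,\ln^2|1-t|\simeq0.2287 .\tag{1.6}$$

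*If the infimum is restricted to measures $m$ that are symmetric or carried by $v>0$, then (1.5) becomes $1+11/(2\kappa^2)+o(\kappa^{-2})$. The supremum of $\tau$ over all models is infinite for every $\kappa>0$.*

The behaviours (1.5) and (1.6) are attained by identical impurities of weight $v\simeq-12\gamma_1$ and $v\simeq-4\gamma_1$ respectively. The constant $11/2$ is attained by the Gaussian white noise. In particular, the largest exponent $\alpha$ compatible with Lévy disorder is exactly $2$.

The proof also supplies the condition missing from the criterion of [5]. Along any sequence of models with $\kappa\to\infty$,

$$\tau\to1\quad\Longleftrightarrow\quad\xi\int m(dv)\,\ln^2(1+v^2l_s^2)\to0 .\tag{1.7}$$

### 1.2 Outline

Section 2 collects formulae for the two cumulants. Section 3 derives a fluctuation relation between consecutive nodes and deduces Theorem 1. Section 4 reduces the other statements to two limiting regimes, which are analysed in Sections 5 and 6. Two calculations are left to the appendices.

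## 2 Nodes and martingales

### 2.1 Phase formalism

The pair $(\psi,\psi'-W\psi)$ obeys a linear differential equation with locally bounded coefficients. Solutions therefore exist pathwise and are continuous in $W$ for locally uniform convergence. Wronskians are constant and nodes interlace.

Write $\psi=r\sin\theta$, $\psi'=r\cos\theta$ and $z=\psi'/\psi$. With $X=\psi\,\partial_{\psi'}$, the generator of $(\psi,\psi')$ is

$$\mathscr G=\psi'\partial_\psi-EX+\frac\sigma2X^2+\int m(dv)\left(e^{vX}-1-v\mathbf 1_{|v|\leq1}X\right).$$

On functions of $z$ it reads $\mathscr G=-(E+z^2)\partial_z+\mathscr A$, where $\mathscr A$ is the generator of $W$.

Let $H=\ln r+h(\theta)$, with $h$ smooth and $\pi$-periodic. Then $\mathscr GH$ and

$$\Gamma(H)=\mathscr G(H^2)-2H\,\mathscr GH$$

are bounded functions of $\theta$. Moreover $H-\int\mathscr GH\,dx$ is a square integrable martingale with bracket $\int\Gamma(H)\,dx$.

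### 2.2 Renewal at the nodes

Let $\psi_a$ be the solution with $\psi_a(a)=0$ and $\psi_a'(a)=1$. Denote its next node by $a+T(a)$, and set $Y(a)=\ln|\psi_a'(a+T(a))|$. We write $T=T(0)$ and $Y=Y(0)$. Successive nodes form a renewal process, so that $\mathcal N=1/\langle T\rangle$ (see e.g. [13]).

By interlacing, $T(0)>x+x'$ implies the two independent events $T(0)>x$ and $T(x)>x'$. Thus

$$\mathrm{Proba}\{T>x+x'\}\leq\mathrm{Proba}\{T>x\}\,\mathrm{Proba}\{T>x'\}.$$

It follows that $\mathcal N>0$ as soon as $T$ is finite with positive probability. Integration over $x$ and $x'$ gives

$$\langle T^2\rangle\leq2\langle T\rangle^2 .\tag{2.1}$$

Every solution has a node in $[0,T]$. The phase modulo $\pi$ therefore has a unique stationary law, $\nu(g)=\mathcal N\langle\int_0^Tg(\theta(x))\,dx\rangle$. The renewal-reward formulae and optional stopping give

$$\gamma_1=\mathcal N\langle Y\rangle=\nu(\mathscr GH),\qquad\gamma_2=\mathcal N\left\langle(Y-\gamma_1T)^2\right\rangle .\tag{2.2}$$

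Now $Y-\gamma_1T$ is the sum of a stopped martingale and of $\int_0^T(\mathscr GH-\gamma_1)\,dx$. The triangle inequality and (2.1) yield

$$\left|\sqrt{\gamma_2}-\sqrt{\nu(\Gamma(H))}\right|\leq\sqrt{2/\mathcal N}\;\sup|\mathscr GH-\gamma_1| .\tag{2.3}$$

We denote by $f$ the stationary density of $z$; its existence is shown in §3.3. Let $\vartheta(z)$ decrease smoothly from $1$ to $0$ on a compact interval. It increases by one between two nodes, so Dynkin's formula gives

$$\mathcal N=\int dz\,f(z)\left[(E+z^2)\,|\vartheta'(z)|+\mathscr A\vartheta(z)\right].\tag{2.4}$$

Since $\nu$ is unique, (2.2) and (2.4) show that $\kappa$ depends continuously on the parameters of the examples used below.

Stationarity also gives the classical equation [4, 7, 14] for $\hat f(s)=\int dz\,f(z)e^{-isz}$:

$$\hat f''=U\hat f\quad\text{for }s>0,\qquad U(s)=E+i\mathcal L(s)/s .\tag{2.5}$$

*Remark.* If $\sigma>0$, all derivatives of $f$ are square integrable. Indeed $U\sim i\sigma s/2$, so $u=\mathrm{Re}(e^{-i\pi/4}\hat f'\hat f^*)$ obeys $u'\geq c(|\hat f'|^2+s|\hat f|^2)\geq2c\sqrt s\,|u|$ for large $s$. Since $|\hat f|\leq1$, the function $u$ grows at most polynomially. Hence $u$ and $\int_s^\infty|\hat f|^2$ decay faster than any power.

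### 2.3 A positive formula for the variance

We use the following result of Benoist and Quint [2, Propositions 4.5 and 4.9]. Consider a law on $\mathrm{SL}(2,\mathbb R)$ with a finite second logarithmic moment, whose support generates an unbounded, strongly irreducible semigroup. Average $\ln|\varphi(\boldsymbol x)|$ over unit linear forms $\varphi$ drawn from the dual stationary measure. The result is $\ln\|\boldsymbol x\|$ plus a continuous function of the direction, and its mean increment in one step equals the Lyapunov exponent.

The hypotheses hold for the transfer matrix over any interval. Take $m$-almost any $v$, or any $v\neq0$ if $\sigma>0$. Inserting an impurity of weight $v$ at almost any point keeps the transfer matrix in the support of its law. It multiplies this matrix by a unipotent one whose fixed direction varies with the point. This gives unboundedness and strong irreducibility, and hence also $\gamma_1>0$ [1].

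The law of the potential is invariant under $x\to-x$. The dual stationary forms are therefore proportional to $\psi'+z'\psi$, with $z'$ distributed according to $f$. Consequently

$$M(x)=\ln|\psi(x)|+L(z(x))-\gamma_1x,\qquad L(z)=\int dz'f(z')\ln|z+z'|,\tag{2.6}$$

is a square integrable martingale. It equals $\ln|\psi'|-\gamma_1x$ at the nodes. Its mean bracket per unit length is

$$\boxed{\ \gamma_2=\int dz\,f(z)\Big\{\sigma L'(z)^2+\int m(dv)\,[L(z+v)-L(z)]^2\Big\}\ }\tag{2.7}$$

For $\sigma>0$, the function $L$ is smooth and the first term comes from Itô's formula. For $\sigma=0$, the filtration is Poissonian and $M$ has no continuous part.

## 3 A fluctuation relation between consecutive nodes

### 3.1 The relation

Take two solutions with unit Wronskian and write $\psi_{\rm I}+i\psi_{\rm II}=Re^{i\beta}$, so that $\beta'=R^{-2}$. Then

$$\psi_a(x)=R(a)R(x)\sin\left(\beta(x)-\beta(a)\right).\tag{3.1}$$

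The next node $b=a+T(a)$ is determined by $\beta(b)=\beta(a)+\pi$. Hence $a\mapsto b$ is a diffeomorphism of the line, with

$$\frac{db}{da}=\frac{R(b)^2}{R(a)^2}=e^{-2Y(a)} .$$

Read backwards from a fixed point $b$, the interval $[a,b]$ has length $T(a)$ and growth $-Y(a)$. By reflection, this pair has the law of $(T,Y)$. For $g\geq0$, averaging over $b\in[0,1]$ gives

$$\langle g(T,Y)\rangle=\int da\,\left\langle g(T(a),-Y(a))\,e^{-2Y(a)}\,\mathbf 1_{0\leq a+T(a)\leq1}\right\rangle .$$

The law of $(T(a),Y(a))$ does not depend on $a$, so the integral can be performed:

$$\boxed{\ \langle g(T,Y)\rangle=\left\langle g(T,-Y)\,e^{-2Y}\right\rangle\ }\tag{3.2}$$

This is a counterpart, for a single nodal interval, of the symmetry $q\leftrightarrow-2-q$ of the generalized Lyapunov exponent [7, 15].

### 3.2 Proof of Theorem 1

By (3.2), the conditional mean of $Y$ given $(T,|Y|)$ is $B=Y\tanh Y$. This conditioning is borrowed from the derivation of uncertainty relations from fluctuation theorems [16].

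We have $Y^2\geq B+B^2/3$. Indeed, with $t=\tanh Y$,

$$\frac Yt=1+\sum_{n\geq1}\frac{t^{2n}}{2n+1}\geq1+\sum_{n\geq1}\frac{t^{2n}}{3(2n-1)}=1+\frac{Yt}{3}.$$

Set $\Theta=\gamma_1T$ and $y=\gamma_1/\mathcal N$. Then $\langle B\rangle=\langle\Theta\rangle=y$, and $\langle\Theta^2\rangle\leq2y^2$ by (2.1). Therefore

$$\frac{\gamma_2}{\mathcal N}=\langle Y^2-2B\Theta+\Theta^2\rangle\geq y+\frac13\langle(B-3\Theta)^2\rangle-2\langle\Theta^2\rangle\geq y+\frac43y^2-4y^2 .$$

This is (1.3). ∎

### 3.3 A formula for the invariant density

By translation invariance, $\nu$ is $\mathcal N$ times the mean image of the measure $da$ under $a\mapsto z=\psi_a'(0)/\psi_a(0)$, where $a<0<a+T(a)$. By (3.1), this map is a bijection onto $\mathbb R$, with $dz/da=\psi_a(0)^{-2}$. After reflection,

$$f(z)=\mathcal N\left\langle\chi'(T_0)^{-2}\right\rangle ,\tag{3.3}$$

where $\chi$ is the solution with $\chi(0)=1$ and $\chi'(0)=-z$, and $T_0$ is its first positive node. This formula gives *pointwise* lower bounds on $f$.

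## 4 Reduction to two limiting regimes

From now on, $\lesssim$, $\gtrsim$ and $\asymp$ involve constants independent of the model. Limits are taken along sequences of models, and we pass to subsequences freely.

### 4.1 Choice of the unit of length

A change of unit leaves $\kappa$ and $\tau$ unchanged and replaces $U(s)$ by $\lambda^2U(\lambda s)$. We may thus impose $\int_0^1|U|\,ds=1$. We measure the disorder by

$$\varepsilon=\sigma+\int m(dv)\ln(1+v^2).$$

From (1.2), $\int_0^1\mathrm{Im}\,U\gtrsim\varepsilon$ and $\int_0^1|U-E|\lesssim\varepsilon$. Hence

$$\varepsilon\lesssim1,\qquad\big||E|-1\big|\lesssim\varepsilon .\tag{4.1}$$

Until the end of §4.2 we use only that $|E|+\varepsilon$ is bounded.

Applying (2.4) to a fixed $\vartheta$, and then to its translates, gives

$$\mathcal N\lesssim1,\qquad\int_a^{a+1}f\lesssim\frac1{1+a^2}.\tag{4.2}$$

We may therefore assume that $f$ converges weakly to a probability measure $f_\infty$. Then $L$ converges, as a distribution, to the corresponding potential $L_\infty$. From (4.2) we also obtain

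$$\int_a^{a+1}L(z)\,dz=\ln(1+|a|)+O(1).\tag{4.3}$$

For $z\to+\infty$, the solution in (3.3) is close to $1-zx$ up to its first node, and $|\chi'(T_0)|/z\to1$ in probability, uniformly in the model. Thus, for some fixed $z_0$,

$$f(z)\geq\frac{\mathcal N}{2z^2}\qquad\text{for }z>z_0 .\tag{4.4}$$

### 4.2 The variance produced just after a node

Suppose that $\liminf f/\mathcal N\geq g$ locally uniformly on a half-line $(z_0,\infty)$, with $g$ continuous and positive. Introduce the probability measure

$$\mu(dv)=\varepsilon^{-1}\left[\sigma\delta_0(dv)+\ln(1+v^2)\,m(dv)\right].$$

The half-line contributes $\mathcal N\varepsilon\int F\,d\mu$ to (2.7), where

$$F(v)=\int_{z_0}^\infty dz\,\frac{f(z)}{\mathcal N}\,\frac{[L(z+v)-L(z)]^2}{\ln(1+v^2)}.\tag{4.5}$$

For $v=0$ the last fraction means $L'^2$, and $F(0)=\infty$ if $L'$ is not locally square integrable. Define $F_\infty$ in the same way from $g$ and $L_\infty$, and set $F_\infty(\pm\infty)=\infty$. We claim that

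$$v\to v_\infty\in[-\infty,+\infty]\quad\Longrightarrow\quad\liminf F(v)\geq F_\infty(v_\infty)>0 .\tag{4.6}$$

For finite $v_\infty$, the quotients $[L(\cdot+v)-L]/v$ converge as distributions, and weighted $L^2$ norms are lower semicontinuous for this convergence. For $|v|\to\infty$, (4.3) and the Cauchy–Schwarz inequality on a unit interval give $F(v)\gtrsim\ln|v|$. Finally, $F_\infty(v_\infty)=0$ would make $L_\infty$ periodic or constant near $+\infty$, contrary to (4.3).

Since $[-\infty,+\infty]$ is compact, (4.4) and (4.6) show that $\inf F$ cannot tend to zero along any sequence. Hence

$$\gamma_2\gtrsim\mathcal N\varepsilon,\qquad\text{i.e.}\qquad\tau/\kappa\gtrsim\varepsilon .\tag{4.7}$$

### 4.3 The two regimes

Appendix B.1 shows that $\gamma_1\asymp\varepsilon$ when $E=1$, and that $\gamma_1\gtrsim\varepsilon$ in general. In particular $1/\kappa\gtrsim\varepsilon$. Together with (4.7), this gives:

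> If $\kappa\to\infty$ or $\tau/\kappa\to0$, then $\varepsilon\to0$.

In that case $W\to0$ locally uniformly in probability, and $E\to\pm1$ by (4.1). The limit of $\nu$ is invariant under the free evolution, which leaves two possibilities.

*(i) $E\to+1$.* The phase becomes uniform, $\mathcal N\to1/\pi$ and $\gamma_1\to0$. Thus $\kappa\to\infty$.

*(ii) $E\to-1$.* Here $f_\infty=p\,\delta_1+(1-p)\,\delta_{-1}$, and $\gamma_1=\nu(\mathscr G\ln r)\to2p-1$. Choose $\vartheta'$ supported in $[-\frac12,\frac12]$, where $E+z^2<0$. Then (2.4) gives

$$\mathcal N\leq\sup\mathscr A\vartheta\lesssim\varepsilon .\tag{4.8}$$

One cannot assume $p=1$, because impurities of weight $-2$ send the stable fixed point $z=1$ onto the unstable one. Appendix B.2 shows however that $\gamma_1\gtrsim1$. Thus $p>1/2$ and $\kappa\to0$.

## 5 The regime $\kappa\to\infty$

We are in case (i). After a further rescaling by a factor $\lambda\to1$, we have $E=1$ exactly, with the cutoff in (1.2) at $|v|=\lambda$. Set

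$$c_2=\sigma+\int_{|v|\leq\lambda}m(dv)\,v^2,\qquad c_3=\int_{|v|\leq\lambda}m(dv)\,v^3,\qquad\eta=\int m(dv)\ln^2(1+v^2).$$

We have $c_2+|c_3|\lesssim\varepsilon$ and $c_3^2\lesssim\varepsilon\eta$. The expansion below must be uniform in $m$, so we do not assume that $\eta$ is small.

### 5.1 A uniform expansion

We split $\mathscr G=\mathscr G_0+\mathscr G_1$, with

$$\mathscr G_0=\partial_\theta+\frac{c_2}2X^2+\frac{c_3}6X^3,\qquad\mathscr G_1=\int m(dv)\Big[e^{vX}-1-\mathbf 1_{|v|\leq\lambda}\sum_{n=1}^3\frac{(vX)^n}{n!}\Big],$$

and accordingly $\Gamma=\Gamma_0+\Gamma_1$.

**The differential part.** The operator $\mathscr G_0$ preserves the products of $r^q$ with trigonometric polynomials in $2\theta$, and $\partial_\theta$ is invertible on polynomials of zero mean. Third order perturbation theory therefore produces a trigonometric polynomial $h_q=1+O(\varepsilon)$ and a number $\Lambda_0(q)$ such that

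$$\mathscr G_0(r^qh_q)=r^q\left[\Lambda_0(q)\,h_q+O(\varepsilon^4)\right].\tag{5.1}$$

All terms are polynomial in $q$, $c_2$ and $c_3$, so the estimates can be differentiated. Moreover $h_0=1$ and $\Lambda_0(0)=0$. With $\mathscr C=q(q+2)/4$, Appendix A gives

$$\Lambda_0=\frac{c_2}{4}\,\mathscr C+\frac{3c_2c_3}{64}\,\mathscr C(\mathscr C-2)+\frac{c_2^3}{512}\,\mathscr C(11\mathscr C-30)+O(c_3^2+c_2^2|c_3|).\tag{5.2}$$

The remainder is $o(\varepsilon^3+\eta)$.

Write $r^qh_q=\exp[qH+q^2K/2+O(q^3)]$. Then $H-\ln r$ and $K$ are functions of $\theta$ which are $O(\varepsilon)$ together with their derivatives. The orders $q$ and $q^2$ of (5.1) read

$$\mathscr G_0H=\Lambda_0'(0)+O(\varepsilon^4),\qquad\Gamma_0(H)+\mathscr G_0K=\Lambda_0''(0)+O(\varepsilon^4).$$

We average over $\nu$ and use $\nu(\mathscr GK)=0$:

$$\begin{aligned}\gamma_1&=\Lambda_0'(0)+\nu(\mathscr G_1\ln r)+O(\varepsilon^4+\varepsilon\eta),\\ \nu(\Gamma(H))&=\Lambda_0''(0)+\nu(\Gamma_1(\ln r))+O(\varepsilon^4+\varepsilon\eta).\end{aligned}\tag{5.3}$$

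Furthermore $\sup|\mathscr GH-\gamma_1|\lesssim\varepsilon^4+\min(\varepsilon,\eta)$ and $\Gamma(H)\lesssim\varepsilon+\eta$. Thus (2.3) gives

$$\gamma_2=\nu(\Gamma(H))+o(\varepsilon^3+\eta).$$

**The remaining part.** Divide the integrands of $\mathscr G_1\ln r$ and $\Gamma_1(\ln r)$ by $\ln^2(1+v^2)$. The resulting functions of $\theta$ are bounded uniformly in $v$, and equicontinuous on compact subsets of $(0,\pi)$. In (5.3) we may therefore replace $\nu$ by the uniform law, at a cost $o(\eta)$.

An impurity changes $\ln r$ by

$$\Delta=\tfrac12\ln(1+v\sin2\theta+v^2\sin^2\theta)=\tfrac12\ln(1+t)+\ln\Big|1+\sqrt{\tfrac{t}{1+t}}\,e^{i(2\theta+\phi)}\Big|,$$

where $t=v^2/4$ and $\phi$ depends only on $v$ (cf. [7, Appendix F]). The uniform averages of $\Delta$ and $\Delta^2$ are

$$\tfrac12\ln(1+t)\qquad\text{and}\qquad\tfrac14\ln^2(1+t)+\tfrac12\mathrm{Li}_2\big(\tfrac t{1+t}\big)=-\tfrac12\mathrm{Li}_2(-t).$$

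The second minus the first is

$$w(v)=\frac12\int_0^{v^2/4}dt\left[\frac{\ln(1+t)}{t}-\frac1{1+t}\right].$$

The integrand is positive. We have $w(v)\asymp\ln^2(1+v^2)$, and $w(v)\sim v^4/128$ for $v\to0$. In particular the subtracted Taylor terms cancel in the difference. Collecting everything,

$$\boxed{\ \gamma_2-\gamma_1=\int m(dv)\,w(v)+\frac{3c_2c_3}{128}+\frac{11c_2^3}{1024}+o(\varepsilon^3+\eta)\ }\tag{5.4}$$

Since $\gamma_1\asymp\varepsilon$, we see that $\tau\to1$ if and only if $\eta=o(\varepsilon)$. As $l_s\to1$, this proves (1.7).

### 5.2 Optimisation over the disorder

Note that $\kappa^2(\tau-1)=(\pi\mathcal N)^2(\gamma_2-\gamma_1)/\gamma_1^3$. If $\eta/\varepsilon^3\to\infty$, the first term of (5.4) dominates, because $c_2|c_3|\lesssim\sqrt{\varepsilon^3\eta}$. Then $\kappa^2(\tau-1)\to+\infty$.

Suppose now that $\eta=O(\varepsilon^3)$. Then $c_2\sim\varepsilon$ and $\gamma_1\sim c_2/8$, and $u=c_3/c_2^2$ is bounded. The weights $|v|>\sqrt\varepsilon$ contribute $O(\eta/\sqrt\varepsilon)=o(\varepsilon^2)$ to $c_3$. The Cauchy–Schwarz inequality, applied to the other weights, gives

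$$\int m(dv)\,w(v)\geq\frac{u^2c_2^3}{128}+o(\varepsilon^3).$$

Hence

$$\kappa^2(\tau-1)\geq4u^2+12u+\frac{11}2+o(1)=(2u+3)^2-\frac72+o(1).\tag{5.5}$$

This is the lower bound in (1.5). For symmetric or repulsive impurities $u\geq0$, and the bound becomes $11/2$.

### 5.3 Illustration 1: dense attractive impurities

For the Gaussian white noise, (5.5) is an equality with $u=0$.

Now take $\sigma=0$ and $m=\rho\,\delta_v$, with $v\to0$ and $\rho v$ fixed. Then (5.5) is again an equality, with $u=1/(\rho v)$. The choice $\rho v=-2/3$ gives $-7/2$, and corresponds to $v=uc_2\simeq-12\gamma_1$.

In both families $\kappa$ takes all sufficiently large values. This proves (1.5) and its restricted version.

### 5.4 Illustration 2: absence of an upper bound

Following the mechanism of [7], take $E=1$, $\sigma=0$ and $m=(a/\ln v)\,\delta_v$, with $v\to\infty$. The density of impurities vanishes, so $\nu$ becomes uniform, $\mathcal N\to1/\pi$ and $\gamma_1\to a$. By continuity, $a$ can be adjusted so that $\kappa$ has any prescribed value. Since $\varepsilon\sim2a$, (4.6) applies with $v_\infty=\infty$ and gives $\gamma_2\to\infty$.

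## 6 The regime $\kappa\to0$

We first prove the lower bound in (1.6). As $c_*<1$, we may assume $\tau\leq\kappa^2$. We are then in case (ii), and (4.8) gives

$$\gamma_2\lesssim\mathcal N^2\lesssim\mathcal N\varepsilon .\tag{6.1}$$

### 6.1 Selection of the weight $v=-4$

The solution in (3.3) tends to $\cosh x-z\sinh x$. Thus §4.2 applies with $z_0=1$ and

$$g(z)=\frac1{z^2-1},\qquad L_\infty(z)=p\ln|z+1|+(1-p)\ln|z-1| .$$

The function $g$ is not integrable at $z=1$, so $F_\infty(0)=\infty$. For $v\neq0$, finiteness of $F_\infty(v)$ requires

$$L_\infty(z+v)-L_\infty(z)\to0\qquad\text{for }z\to1^+ .$$

The coefficient of $\ln(z-1)$ in this difference is $p\mathbf 1_{v=-2}-(1-p)$. Since $p>1/2$, it vanishes only for $p=1$ and $v\neq-2$. The limit is then $\ln|1+v/2|$, which vanishes only for $v=-4$.

By (6.1), $\int F\,d\mu$ is bounded. By (4.6), $F\to\infty$ uniformly on every closed subset of $[-\infty,+\infty]$ on which $F_\infty=\infty$. We conclude that

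$$p=1,\qquad\gamma_1\to1,\qquad\mu\to\delta_{-4}.$$

Let $\rho=m([-5,-3])\sim\varepsilon/\ln17$. These impurities contribute at most $\rho$ to $\mathscr A\vartheta$, and the rest of the disorder contributes $o(\varepsilon)$. Hence (4.8) becomes

$$\mathcal N\leq(1+o(1))\,\rho .\tag{6.2}$$

Define

$$D(z)=\ln\left|\frac{z-3}{z+1}\right|,\qquad I_+=\int_1^\infty dz\,\frac{D(z)^2}{z^2-1},\qquad I_-=\int_{-\infty}^{-3}dz\,\frac{D(z)^2}{z^2-1}.$$

By (4.6), the region $z>1$ contributes at least $(1-o(1))\,\mathcal N\rho\,I_+$ to $\gamma_2$.

### 6.2 The variance produced just before a node

We now consider the region $z<-2$ in (2.7). Take neighbourhoods of $1$ and of $-3$ that shrink sufficiently slowly. Jumps of $z$ from the first to the second occur at the rate $(1-o(1))\rho$.

After such a jump, landing at $z_1$, follow the process until it leaves $(-\infty,-2)$, either upwards or at a node. These excursions are disjoint. By the strong Markov property, the region contributes at least $(1-o(1))\,\rho\inf_{z_1}Q(z_1)$, where

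$$Q(z_1)=\left\langle[M(\zeta)-M(0)]^2\right\rangle .$$

Here $\psi(0)=1$, $\psi'(0)=z_1\to-3$, and $\zeta$ is the exit point. If the exit occurs at a node, then by (2.6)

$$M(\zeta)-M(0)=\ln|\psi'(\zeta)|-\gamma_1\zeta-L(z_1).$$

Separate the impurities with weights in $[-5,-3]$ from the rest of the noise, which is independent of them and tends to zero. The free evolution conserves $\ln|\psi'+\psi|-x$, and leads from $z=-3$ to a node in a distance $\frac12\ln2$. We examine two events.

* With probability $1-o(1)$, there is no such impurity in $[0,1]$. Then $M(\zeta)-M(0)=\ln2-L(z_1)+o(1)$ in probability. If $L(z_1)$ stays away from $\ln2$, this gives $Q/\rho\to\infty$. We may therefore assume $L(z_1)\to\ln2$.
* With probability $(1-o(1))\rho\,dx$, there is exactly one, located at $x<\frac12\ln2$. Its weight tends to $-4$. Then $M(\zeta)-M(0)\to D(z(x))$ in probability, where $z(x)$ is the free orbit starting at $-3$.

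Along this orbit $dx=|dz|/(z^2-1)$, so Fatou's lemma gives $\liminf Q/\rho\geq I_-$.

Adding the two regions and using (6.2), we obtain

$$\gamma_2\geq(1-o(1))\,(I_++I_-)\,\mathcal N^2 .$$

The substitution $t=2(z-1)/(z+1)$ gives $I_++I_-=\pi^2c_*$. Since $\gamma_1\to1$, this is the lower bound in (1.6).

### 6.3 Illustration 3: dilute attractive impurities

Take $E=-1$, $\sigma=0$ and $m=\rho\,\delta_{-4}$, with $\rho\to0$. An isolated impurity reverses the sign of the growing exponential without changing its modulus. It thus creates a node without creating any variance at order $\rho$.

Since $\vartheta$ is arbitrary, (2.4) reads

$$(z^2-1)f(z)+\rho\int_z^{z+4}f=\mathcal N .$$

Integrability of $f$ at $z=-1$ forces $\mathcal N=\rho\int_{-1}^3f$. Therefore

$$f(z)=\frac{\rho}{z^2-1}\left[\int_{-1}^zf-\int_3^{z+4}f\right]\leq\frac{\rho}{|z^2-1|}.\tag{6.3}$$

For $|z+1|\leq1$ the first integral contributes a nonpositive amount, so $f\lesssim\rho^2$ there. Altogether,

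$$f(z)\lesssim\frac{\rho}{|z-1|\,(1+|z|)}.\tag{6.4}$$

Hence $f\to\delta_1$, $\mathcal N\sim\rho$ and $\gamma_1\to1$. By (6.3), $f/\rho$ tends almost everywhere to $1/(z^2-1)$ outside $[-3,1]$, and to $0$ inside. Dominated convergence gives

$$\int fD^2\sim\rho\,(I_++I_-).$$

From (6.4) we also have

$$\big|L(z)-\ln|z+1|\big|\lesssim\rho\int\frac{du}{|u|(1+|u|)}\left|\ln\Big|1+\frac u{z+1}\Big|\right|\lesssim\rho\left(1+\mathbf 1_{|z+1|<1}\ln^2|z+1|\right).$$

Since $f$ is bounded near $-1$ and $3$, the function $L(z-4)-L(z)-D(z)$ is $O(\rho)$ in $L^2(f)$. Formula (2.7) then gives $\gamma_2\sim\pi^2c_*\rho^2$. As $\kappa\sim\pi\rho$ takes all sufficiently small values, this completes the proof of Theorem 3. ∎

### 6.4 Proof of Theorem 2

Suppose that $\kappa^2(1/\tau-1)\to\infty$ along a sequence of models. By (1.5), $\kappa$ remains bounded. Then $\tau/\kappa^2\to0$, and so $\tau/\kappa\to0$. By §4.3 we are in case (ii), so that $\kappa\to0$. This contradicts (1.6). ∎

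## 7 Conclusion

For Lévy potentials with a finite second logarithmic moment, the parameter $\kappa=\xi/l_s$ gives no upper bound on $\gamma_2/\gamma_1$. It does give a universal lower bound, whose two limiting behaviours we have determined exactly. Several questions remain open.

(i) The constant in (1.4) comes from a compactness argument. Equation (1.6) shows that $C\geq1/c_*\simeq4.37$, and we do not know whether this value is admissible.

(ii) Identical attractive impurities are extremal in both limits. It would be interesting to know whether they realise $\tau_*(\kappa)$ for every $\kappa$.

(iii) Our arguments use continuous translation invariance and the exact renewal at the nodes. They do not cover the lattice Anderson model, where commensurability effects would have to be controlled.

## Appendix A. The coefficients in (5.2)

Let $e_n=r^qe^{2in\theta}$. Then $\partial_\theta e_n=2in\,e_n$ and

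$$Xe_n=-in\,e_n+\tfrac i2\big(n-\tfrac q2\big)e_{n+1}+\tfrac i2\big(n+\tfrac q2\big)e_{n-1}.$$

The eigenvalue expansion depends on the off-diagonal entries only through the products of opposite ones. We may thus replace $X$ by a complex symmetric matrix, in which the entry linking $\pm(n-1)$ to $\pm n$ has square $[\mathscr C-n(n-1)]/4$. Call the first three entries $a,b,d$, so that

$$4a^2=\mathscr C,\qquad4b^2=\mathscr C-2,\qquad4d^2=\mathscr C-6 .$$

With $e_n^\pm=e_n\pm e_{-n}$, we find

$$X^2e_0=2a^2e_0-ia\,e_1^-+ab\,e_2^+,\qquad X^3e_0=3ab^2e_1^+-3iab\,e_2^-+abd\,e_3^+ .$$

Set $y=\partial_\theta^{-1}(X^2e_0-2a^2e_0)$. Then

$$y=-\frac a2e_1^+-\frac{iab}4e_2^-,\qquad Xy=-a^2e_0+\frac{ia}2\Big(1-\frac{b^2}2\Big)e_1^--ab\,e_2^+-\frac{iabd}4e_3^- .$$

With the bilinear product $e_n\cdot e_{n'}=\delta_{nn'}$, the Rayleigh–Schrödinger coefficients are as follows.

| Monomial | Coefficient |
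|---|---|
| $c_2$ | $\frac12e_0\cdot X^2e_0=a^2$ |
| $c_3$ | $\frac16e_0\cdot X^3e_0=0$ |
| $c_2^2$ | $-\frac14y\cdot X^2e_0=0$ |
| $c_2c_3$ | $-\frac16y\cdot X^3e_0=\frac34a^2b^2$ |
| $c_2^3$ | $\frac18(Xy\cdot Xy-2a^2\,y\cdot y)=\frac1{32}a^2(11b^2-2)$ |

The last line uses $2a^2-b^2-d^2=2$. This gives (5.2).

## Appendix B. Lower bounds on the Lyapunov exponent

### B.1 An identity

Fix $z'$ and $\delta\in(0,1]$. Let $y=z-z'$ and $h_\delta(y)=\frac12\ln(y^2+\delta^2)$. The function $H=\ln|\psi|+h_\delta(y)$ is the logarithm of a Euclidean norm of $(\psi,\psi')$. Therefore (2.2) applies, with

$$\mathscr GH=\frac{\delta^2z}{y^2+\delta^2}-\frac{(E+zz')\,y}{y^2+\delta^2}+\mathscr Ah_\delta(y).$$

We average over independent $z$ and $z'$ with density $f$. By (4.2), all three terms are integrable. The second is antisymmetric and averages to zero. The average of the first tends to zero with $\delta$, by dominated convergence. For the third we use

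$$h_\delta(y)=\ln\delta+\int_0^\infty\frac{ds}{s}\,e^{-\delta s}(1-\cos sy).$$

Letting $\delta\to0$, we obtain

$$\gamma_1=\int_0^\infty\frac{ds}s\,|\hat f(s)|^2\,\mathrm{Re}\,\mathcal L(s).\tag{B.1}$$

By (4.2), $|\hat f|\geq1/2$ on a fixed interval $[0,s_0]$. Hence $\gamma_1\gtrsim\varepsilon$. For $E=1$, the reverse bound follows from $|\mathscr G\ln r|\lesssim\varepsilon$.

### B.2 The case $\varepsilon\to0$, $E\to-1$

We show that $\hat f$ keeps an amplitude of order one long enough for (B.1) to be of order one. For $s\geq1$, set

$$A(s)=\sigma s^2+\int m(dv)\min(1,s^2v^2),\qquad E(s)=E+\int_{1/s<|v|\leq1}m(dv)\,v .$$

Then $|U(s)-E(s)|\leq2A(s)/s$. The total variation of $E(\cdot)$ on $[1,S]$ is at most $A(S)$. Also $0<A(s)\leq A(2s)\leq4A(s)$, and $A(1)\to0$.

Let $k$ be the largest integer such that $\sum_{j=0}^kA(2^j)\leq1/4$, and let $S=2^k$. Adding one term multiplies the sum by at most $5$, so

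$$\sum_{j<k}A(2^j)\geq\frac1{100}.\tag{B.2}$$

On $[1,S]$ we have $-\frac32\leq E(s)\leq-\frac12$ and $|U|\leq2$, while $\int_1^S|U-E(s)|\,ds\leq\frac12$.

Consider $P=|\hat f'|^2-E(s)|\hat f|^2$. Since $\hat f(0)=1$ and $\int_0^1|U|=1$, Gronwall's lemma gives $P(1)\gtrsim1$. By (2.5),

$$|dP|\leq2P\,\big(|dE(s)|+|U-E(s)|\,ds\big),$$

and each jump of $E(\cdot)$ is at most $1/4$. Hence, on $[1,S]$,

$$|\hat f|^2+|\hat f'|^2\gtrsim1,\qquad|\hat f''|\leq2 .$$

Wherever $|\hat f|$ is small, $|\hat f'|$ is thus bounded below. It follows that the set $\{|\hat f|<\delta\}$ has measure $O(\delta)$ in every unit interval $J\subset[1,S]$.

On the other hand, $\sup_J\mathrm{Re}\,\mathcal L\lesssim\int_J\mathrm{Re}\,\mathcal L$. Indeed this holds for $s^2$, and for $1-\cos sv$ uniformly in $v$. Choosing $\delta$ small and fixed, we deduce

$$\int_J|\hat f|^2\,\mathrm{Re}\,\mathcal L\gtrsim\int_J\mathrm{Re}\,\mathcal L .$$

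Finally, $\int_t^{2t}\mathrm{Re}\,\mathcal L\,ds/s\gtrsim A(t)$. Summing over the unit intervals in (B.1) and using (B.2), we conclude that $\gamma_1\gtrsim1$. ∎
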